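# Off the Valley Floor: Optimal Rates for Finding the Hidden Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

HVAdam estimates the direction of a valley in the loss, its *hidden vector*, from noisy gradients. Its error after $T$ steps is $O(\sigma/T)$ if every input is the hidden vector plus independent orthogonal noise whose norm is half-normal with scale $\sigma$. This hypothesis leaves out the walls of the valley. We keep the noise assumption, restore the walls, and determine the best possible error.

Consider a straight, convex, $L$-smooth valley in dimension $d\ge3$, with a starting point at height at most $\Delta$ above its floor. The noise is unbiased, and its law may depend on the query point. For $T\ge L\Delta/\sigma^2$, the minimax expected error over all randomized algorithms is, up to absolute constants,
$$
\frac{\sigma}{T}\,\min\Big\{\sqrt d,\ 1+\Big(\frac{T\sqrt{L\Delta}}{\sigma}\Big)^{1/3}\Big\}.
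$$
Off the floor, the best dimension-free rate is therefore $T^{-2/3}$, and the rate $1/T$ costs a factor $\sqrt d$. In high dimension we also find the optimal rate for Hölder and kinked walls, and the number of gradients needed to descend along a valley. The matching algorithms know the problem parameters and store batches of gradients.

## 1 Introduction

Gradient methods are slow in valleys because the gradient points mostly at the walls, while progress depends on a small slope along the floor. Zhang et al. (2025) call this the *valley dilemma*. Their optimizer, HVAdam, estimates the floor gradient $v^*$ and takes an extra step along the estimate. Their Theorem B.1 bounds the expected estimation error by $\sigma\sqrt{2\pi}/T$, with no dependence on the dimension.

That theorem assumes that the inputs are already centered at $v^*$. Gradients have this property on the floor, but an optimizer usually starts on a wall. Three difficulties then arise. **1. Reaching the floor:** a wall can have many faces, which come into view one after another. **2. Seeing a face:** the noise can conceal each face for many queries. **3. Controlling bias:** the rate $1/T$ comes from rare samples with very small noise, and these can be biased even when the noise as a whole is not.

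We show that the first two costs multiply for every algorithm, and that the third can be avoided. All results concern straight convex valleys and the noise model of Section 2. Our contributions are as follows.

- We prove a lower bound for all randomized algorithms, with no restriction on memory, query points or outputs. It rules out a dimension-free rate $1/T$ off the floor.
- We give matching algorithms. This determines the minimax error in $T$, $d$, $\sigma$, $L$ and $\Delta$ whenever $d\ge3$ and $T\ge L\Delta/\sigma^2$.
- In high dimension, we extend both bounds to less smooth walls and to the task of descending along the valley.
- We show by an example that HVAdam, with constant step sizes or those of its own analysis, is polynomially slower than the optimum.

## 2 Background and Motivation

**Notations**

- A *valley* is a convex function $f(\theta)=\langle v^*,\theta\rangle+h(\theta)$ on $\mathbb R^d$, where $v^*\ne0$, $h$ is constant along $v^*$, and $\inf h>-\infty$. We call $v^*$ its *hidden vector*.
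- $\mathcal V_d(L,\Delta)$ is the set of valleys with $L$-Lipschitz gradient and $h(0)-\inf h\le\Delta$. Here $L>0$ and $\Delta\ge0$.
- An *admissible oracle* with scale $\sigma>0$ answers a query $\theta$ with $g=\nabla f(\theta)+\zeta$. The noise is drawn afresh from a law that may depend on $f$ and $\theta$. It satisfies
$$
\langle v^*,\zeta\rangle=0,\qquad \mathbb E\zeta=0,\qquad \|\zeta\|\sim\sigma|N(0,1)|.
$$
- $\mathcal R$ is the minimax value of $\mathbb E\|\hat v-v^*\|$. The infimum is over randomized algorithms that know $L,\Delta,\sigma$ and make at most $T$ oracle calls. The supremum is over $\mathcal V_d(L,\Delta)$ and admissible oracles.
- $A=\sqrt{L\Delta}$ and $\kappa=(TA/\sigma)^{2/3}$.
- $\operatorname{hv}(X)$ is the point of least norm in the affine hull of a set $X$.
- $C$ denotes an absolute constant, and $\asymp$ denotes equality up to absolute constants.

Every reply lies in the hyperplane $v^*+(v^*)^\perp$. Hence every affine combination $v$ of replies satisfies
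$$
\|v\|^2=\|v^*\|^2+\|v-v^*\|^2. \tag{1}
$$
Of two such estimates, the shorter is the more accurate.

### 2.1 HVAdam

HVAdam forms a bias-corrected average $\widehat m_t$ of the replies. It sets $v_t=\operatorname{hv}\{v_{t-1},\widehat m_t\}$, or $v_t=\widehat m_t$ at the start and at a restart. This recursion is known in numerical linear algebra as minimal residual smoothing (Zhou and Walker 1994). Without constraints, the parameters move by
$$
\theta_t=\theta_{t-1}-\alpha_{1,t}\frac{\widehat m_t}{\sqrt{\widehat s_t}+\epsilon}-\alpha_{2,t}b_tv_t. \tag{2}
$$
The division is coordinatewise, $\widehat s_t\ge\epsilon>0$, and $0\le b_t\le10^3$.

Theorem B.1 of Zhang et al. assumes that the input to the recursion is $v^*+\zeta_t$, with the three noise properties above. Our oracle produces exactly such inputs when $\Delta=0$ and it is queried at the origin.

### 2.2 Problems and Motivation

With exact gradients, Sakabe (2026) shows that Nesterov's method finds $v^*$ with error $O(\sqrt{L\Delta}/T)$, even for more general unbounded convex functions. So walls alone permit the rate $1/T$, and so does noise alone. One might expect the two errors to add. We show that they do not.

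Nor does a variance bound predict the answer. For the related task of finding a small gradient of a convex function, Foster et al. (2019) show that noise of variance $\sigma^2$ costs $\sigma^2/\varepsilon^2$ calls at accuracy $\varepsilon$, up to logarithms. This corresponds to $T^{-1/2}$. Admissible noise includes one-dimensional Gaussian noise, so $n$ replies at one point still cannot determine the gradient there to better than order $\sigma/\sqrt n$. A faster method has to use orthogonality directly.

Our proofs draw on several earlier ideas. Smoothed maxima of signed coordinates are standard hard instances (Guzmán and Nemirovski 2015), and random signs appear in Braun, Guzmán and Pokutta (2017). Loginov et al. (2026) prove randomized lower bounds in linear dimension on $\ell_1$ domains. Our use of random offsets to prevent near-ties was suggested by Miller, Peng and Xu (2013). Oracles that are informative only with small probability are used by Arjevani et al. (2023) and by Lobanov, Dvinskikh and Gasnikov (2026). Here such an oracle must also have an exactly prescribed noise norm. The algorithms use the extrapolation of Nesterov (1983) and the random levels of Rhee and Glynn (2015).

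## 3 Optimal Rates

**Theorem 1.** *Let $d\ge3$, $T\ge1$ and $T\ge L\Delta/\sigma^2$. Then*
$$
\mathcal R\asymp\frac\sigma T\min\{\sqrt d,\ 1+\sqrt\kappa\}.
$$
*In particular, if also $1\le\kappa\le d$, then $\mathcal R\asymp(L\Delta)^{1/6}(\sigma/T)^{2/3}$.*

The lower bound is proved in Appendix A and the upper bound in Appendix B. We describe the ideas first.

**Hidden faces.** The hard valley has $K$ faces with unknown signs, and each face has slope $a$. An exact query uncovers at most two signs on average. Admissible noise can erase a reply except with probability $O(a/\sigma)$. Taking $a\asymp\sigma K/T$ leaves many signs unknown, which forces an error of order $a/\sqrt K$. The faces fit in the space if $K\lesssim d$, and below height $\Delta$ if $K\lesssim\kappa$.

**Random batch sizes.** The best of $n$ replies is within about $\sigma/n$ of the gradient. Charging this as a bias at every step would give only $T^{-1/2}$. Instead, we draw an independent *level* $J\in\{0,1,\dots\}$ with
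$$
\mathbb P(J\ge j)=3^{-j},\qquad\text{so that}\qquad\mathbb E2^J=2.
$$
We move using $n$ replies and update the momentum using $n2^J$ replies. If the first $n$ replies were misleading, the others shorten the momentum enough to compensate in expectation.

> **Algorithm 1: Accelerated hidden vector**
>
> **Input:** $L$, $n$. **Initialize** $y_0=p_0=0$. For stages $k=1,2,\dots$:
>
> 1. Set $\theta_k=y_{k-1}-p_{k-1}/L$.
> 2. Draw a level $J$ and obtain replies $g_1,\dots,g_{n2^J}$ at $\theta_k$.
> 3. Set $w=\operatorname{hv}\{p_{k-1}+g_i:i\le n\}$ and $y_k=y_{k-1}-w/L$.
> 4. Set $p_k=\operatorname{hv}\{p_{k-1}+g_i:i\le n2^J\}$ and $v_k=p_k/k$.

**Low dimension.** The affine hull of all replies can grow at most $d-1$ times. The second algorithm uses this fact in place of smoothness. Put $\bar S=38\sigma^2/n^2$.

> **Algorithm 2: Hidden vector from the full hull**
>
> **Input:** $\Delta$, $\sigma$, $n$. **Initialize** $X$ with one reply at the origin. For stages $k=1,2,\dots$:
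>
> 1. Set $v=\operatorname{hv}(X)$. Add to $X$ a batch of $n$ replies at $-\Lambda_kv$, where $\Lambda_k=1+2k\Delta/\bar S$.
> 2. If this enlarged the affine hull of $X$, return to step 1.
> 3. Draw a level $J$, extend the last batch to $n2^J$ replies, and add them to $X$.
> 4. Set $v_k=\operatorname{hv}(X)$.

**Less smooth walls.** The examples that motivate HVAdam have kinks. These correspond to $\nu=0$ in the next result, where $\nabla f$ denotes a fixed choice of subgradient.

**Theorem 2.** *Let $\nu\in[0,1]$, $\sigma=\Delta=1$, $T\ge1$ and $d\ge T+2$. Replace $L$-smoothness by $\|\nabla f(\theta)-\nabla f(\theta')\|\le\|\theta-\theta'\|^\nu$. Then the minimax error is $\asymp T^{-(1+3\nu)/(2+4\nu)}$.*

**Descending along the valley.** Moving across the valley can lower the loss by at most $\Delta$. Lowering it by $2\Delta$ requires progress along the floor, so this task measures the cost of the valley dilemma itself.

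**Theorem 3.** *Let $0<\mu\le\sqrt{L\Delta}/2$ and $d\ge\sqrt{L\Delta}/\mu+1$. Consider valleys in $\mathcal V_d(L,\Delta)$ with $\|v^*\|\ge\mu$, and admissible oracles. The least number of calls that always suffices to find, with probability at least $3/4$, a point with $f(\hat\theta)\le f(0)-2\Delta$ is*
$$
\asymp\ \frac{\sqrt{L\Delta}}{\mu}+\frac{\sigma(L\Delta)^{1/4}}{\mu^{3/2}}.
$$

Theorems 2 and 3 are proved in Appendix C.

## 4 Comparison with HVAdam on a Simple Function

**Proposition 4.** *Let $\Delta>0$. Run (2) from the origin with deterministic nonnegative step sizes, and put $\Gamma=\sum_{t\le T}(\alpha_{1,t}\epsilon^{-1/2}+10^3\alpha_{2,t})$. There are a valley in $\mathcal V_3(L,\Delta)$ and an admissible oracle for which, surely,*
$$
\|v_T-v^*\|\ge a:=\sqrt{\frac{\Delta}{\Gamma+1/(2L)}}.
$$

***Proof:*** Let $\phi(x)=Lx^2/2$ for $|x|\le a/L$, and $\phi(x)=a|x|-a^2/(2L)$ otherwise. Take
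$$
f(x,y,z)=\phi(x+a/L+a\Gamma)+y,
$$
with $N(0,\sigma^2)$ noise in the third coordinate. Then $v^*=(0,1,0)$, and the initial height is $a^2(\Gamma+1/(2L))=\Delta$.

While $x\ge-a\Gamma$, every reply has first coordinate $a$. So do $\widehat m_t$ and $v_t$, which are affine combinations of replies. By (2), step $t$ then lowers $x$ by at most $a(\alpha_{1,t}\epsilon^{-1/2}+10^3\alpha_{2,t})$. By induction $x\ge-a\Gamma$ throughout, and $v_T$ has first coordinate $a$. ∎

For fixed positive $L,\Delta,\sigma$ and fixed hyperparameters, the worst-case errors compare as follows.

| Method | Worst-case error |
|---|---|
| HVAdam with $\alpha_{1,t}\propto t^{-1/2}$ and $\alpha_{2,t}\propto t^{-1}$ | $\Omega(T^{-1/4})$ |
| HVAdam with constant step sizes | $\Omega(T^{-1/2})$ |
| Best possible | $\Theta(\min\{T^{-2/3},\sqrt d/T\})$ |

## 5 Conclusion

In straight smooth convex valleys with admissible noise, the dimension-free rate $1/T$ does not extend beyond the floor. The optimal replacement is $T^{-2/3}$. The lower bound uses a valley chosen for the horizon $T$ and a noise law that varies with the query point. We have not determined the optimal rate when one noise law applies at every point. It is also open whether our upper bounds can be reached with a constant number of stored vectors.

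# Appendix

## A Lower bound for the hidden vector

### A.1 The hard valley

Fix $\Delta,a>0$ and an integer $1\le K\le d-2$. Put $M=K+1$ and $\delta=\Delta/M$, and let $e_0,\dots,e_{K+1}$ be orthonormal. Set $\omega_0=1$. Independently draw uniform signs $\omega_1,\dots,\omega_K$ and uniform offsets $\tau_0,\dots,\tau_K\in[0,\Delta]$. Define
$$
c_i(\theta)=a\omega_i\langle\theta,e_i\rangle-\tau_i,\qquad
f(\theta)=\max_{\lambda}\Big\{\sum_{i=0}^K\lambda_ic_i(\theta)-\frac\delta2\|\lambda\|^2\Big\}, \tag{3}
$$
where $\lambda$ ranges over the probability simplex.

The function $f$ is convex. The maximizer $\lambda(\theta)$ is the Euclidean projection of $c(\theta)/\delta$ onto the simplex, and
$$
\nabla f(\theta)=a\sum_{i=0}^K\lambda_i(\theta)\omega_ie_i.
$$
Projections are nonexpansive, so $\nabla f$ is $(a^2/\delta)$-Lipschitz. Put
$$
v^*=\frac aM\sum_{i=0}^K\omega_ie_i.
$$
Then $\langle\nabla f,v^*\rangle=a^2/M=\|v^*\|^2$, so $h=f-\langle v^*,\cdot\rangle$ is constant along $v^*$.

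Uniform weights in (3) give $h\ge-\Delta-\delta/(2M)$. Since $\tau_i\ge0$ and $\|\lambda\|^2\ge1/M$, we also have $h(0)=f(0)\le-\delta/(2M)$. Therefore
$$
a^2M\le L\Delta\quad\Longrightarrow\quad f\in\mathcal V_d(L,\Delta). \tag{4}
$$

For an output $\hat v$, let $W$ count the indices $1\le i\le K$ with $\omega_i\langle\hat v,e_i\rangle\le0$.

**Lemma A.1.** *A deterministic algorithm that makes at most $N$ exact gradient queries to (3) has $\mathbb EW\ge K/2-2N$.*

***Proof:*** Call $i$ *active* at $\theta$ if $\lambda_i(\theta)>0$, and *seen* if it is active at some query. The projection has the form $\lambda_i=(c_i-c_*)_+/\delta$ for a threshold $c_*$. As every $\lambda_j\le1$, we have $c_*\ge\max_jc_j-\delta$. Hence an active index satisfies
$$
c_i>\max_{j\ne i}c_j-\delta. \tag{5}
$$

For $i\ge1$, let *run $i$* be the run of the algorithm on the function obtained from (3) by imposing $\lambda_i=0$. This run is independent of $(\omega_i,\tau_i)$. The two functions have the same gradient wherever $i$ is inactive. So the true run and run $i$ make the same queries, up to and including the first query at which $i$ is active.

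By (5), if $i$ is seen, then at least one of the following holds:

1. At some query of the true run, $c_i>\max_{j\ne i}c_j$.
2. At some query of run $i$, $\max_{j\ne i}c_j-\delta<c_i\le\max_{j\ne i}c_j$.

The first event holds for at most $N$ indices. The second places $\tau_i$ in one of at most $N$ intervals of length $\delta$ that do not depend on $\tau_i$. Its probability is at most $N\delta/\Delta=N/M$. Thus $\sum_{i=1}^K\mathbb P(i\text{ is seen})\le2N$.

If $i$ is not seen, the output equals that of run $i$, which is independent of $\omega_i$. Therefore
$$
\mathbb P(\omega_i\langle\hat v,e_i\rangle\le0)\ge\tfrac12-\mathbb P(i\text{ is seen}).
$$
Summing over $i$ proves the lemma. ∎

### A.2 Half-normal noise can erase a reply

**Lemma A.2.** *Fix a vector $g_0$, a unit vector $u$ and $D>0$. Put $\rho=\min\{1,3D/\sigma\}$. There is a probability law $P_0$ with the following property. Whenever $\|g-g_0\|\le D$ and $g-g_0\perp u$, there is a random vector $\zeta\in\operatorname{span}(g-g_0,u)$ such that:*

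- *$\mathbb E\zeta=0$ and $\|\zeta\|\sim\sigma|N(0,1)|$;*
- *$g+\zeta$ has law $(1-\rho)P_0+\rho Q_g$ for some probability law $Q_g$.*

***Proof:*** Write $g_0-g=\ell w$, where $\ell\ge0$ and $w$ is a unit vector, or $w=0$ if $\ell=0$. Let $R\sim\sigma|N(0,1)|$ have density $\varphi$, and let $\chi$ be an independent uniform sign. Set
$$
\zeta'=\min(R,\ell)\,w+\chi\sqrt{(R^2-\ell^2)_+}\,u,\qquad \zeta''=-Rw.
$$
Independently choose $\zeta=\zeta''$ with probability
$$
q=\frac{\mathbb E\min(R,\ell)}{\mathbb E\min(R,\ell)+\mathbb ER}\le\sqrt{\frac\pi2}\,\frac D\sigma,
$$
and $\zeta=\zeta'$ otherwise. Then $\|\zeta\|=R$, and the choice of $q$ gives $\mathbb E\zeta=0$.

On the event $R\ge\ell$ we have $g+\zeta'=g_0+xu$, where $x$ has the sub-probability density
$$
\psi_\ell(x)=\frac{|x|\,\varphi(\sqrt{x^2+\ell^2})}{2\sqrt{x^2+\ell^2}}.
$$
This is nonincreasing in $\ell$, so $\psi_\ell\ge\psi_D$. Also $\int\psi_D=\mathbb P(R\ge D)\ge1-\sqrt{2/\pi}\,D/\sigma$.

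Let $P_0$ be the law of $g_0+xu$ when $x$ has density proportional to $\psi_D$. The law of $g+\zeta$ dominates $(1-q)\mathbb P(R\ge D)P_0$. Since $\sqrt{\pi/2}+\sqrt{2/\pi}<3$, it dominates $(1-\rho)P_0$. The remainder defines $Q_g$. ∎

Apply the lemma to (3) with $g=\nabla f(\theta)$, $g_0=ae_0$, $u=e_{K+1}$ and $D=\sqrt2a$. Both $g-g_0$ and $u$ are orthogonal to $v^*$, so the resulting oracle is admissible. The law $P_0$ does not depend on the signs or offsets.

A call to this oracle can be simulated by tossing a coin of bias $\rho$. On tails, sample from $P_0$. On heads, make one exact query and sample from $Q_g$. Condition on all the randomness of the algorithm and the simulation, apply Lemma A.1 with $N$ equal to the number of heads, and average. Every randomized algorithm with at most $T$ noisy calls then satisfies
$$
\mathbb EW\ge K/2-2\rho T,\qquad\rho=\min\{1,3\sqrt2a/\sigma\}. \tag{6}
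$$

### A.3 Proof of the lower bound in Theorem 1

Take
$$
K=\min\{d-2,\max(1,\lfloor\kappa\rfloor)\},\qquad a=\frac{\sigma K}{34T}.
$$
Since $24\sqrt2<34$, we have $\rho T\le K/8$.

If $\kappa\ge1$, then $a^2M\le\sigma^2K^3/T^2\le L\Delta$. So (4) applies, and (6) gives $\mathbb EW\ge K/4$.

If $\kappa<1$, then $K=1$. In this case, which includes $\Delta=0$, use the linear valley $f=\langle v^*,\cdot\rangle$ with the same $v^*$, $g_0$, $u$ and $D$. With probability at least $7/8$, the simulation makes no exact query. Hence again $\mathbb EW\ge K/4$.

Each index counted by $W$ contributes at least $(a/M)^2$ to the squared error. Since $\sqrt W\ge W/\sqrt K$ and $M\le2K$,
$$
\mathbb E\|\hat v-v^*\|\ge\frac{a\,\mathbb EW}{M\sqrt K}\ge\frac{a}{8\sqrt K}=\frac{\sigma\sqrt K}{272\,T}.
$$
Some fixed choice of signs and offsets has at least this error. Finally, $\sqrt K\asymp\min\{\sqrt d,1+\sqrt\kappa\}$ for $d\ge3$. ∎

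## B Convergence analysis of Algorithms 1 and 2

### B.1 Random levels

**Lemma B.1.** *Let $X_0\subseteq X_1\subseteq\cdots$ be affine subspaces of $\mathbb R^d$, and let $w_j=\operatorname{hv}(X_j)$. Suppose that $\operatorname{dist}(z,X_j)\le r_j$ and $S:=\sum_{j\ge0}3^{j+1}r_j^2<\infty$. Then, for every $m>0$,*
$$
2m\langle w_0-z,w_0\rangle\le m^2\big(\|w_0\|^2-\mathbb E_J\|w_J\|^2\big)+S.
$$

***Proof:*** The subspaces stabilize at some $X_\infty$, which contains $z$ because $r_j\to0$. Its point of least norm is orthogonal to $w_0-z$. Hence
$$
\langle w_0-z,w_0\rangle=\sum_{j\ge0}\langle w_0-z,w_j-w_{j+1}\rangle.
$$
Both $w_j$ and $w_{j+1}$ are orthogonal to all differences of points of $X_j$. In the first argument of the $j$th term, we may therefore replace $w_0$ by the point of $X_j$ nearest to $z$. That term is then at most $r_j\|w_j-w_{j+1}\|$, and
$$
2mr_j\|w_j-w_{j+1}\|\le m^23^{-j-1}\|w_j-w_{j+1}\|^2+3^{j+1}r_j^2.
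$$
Sum over $j$, using $\|w_j-w_{j+1}\|^2=\|w_j\|^2-\|w_{j+1}\|^2$ and $\mathbb P(J\ge j+1)=3^{-j-1}$. ∎

For the analysis, attach to each batch an infinite sequence of independent replies at its query point. The algorithm reads an initial segment, and the level is independent of the whole sequence. Let $r_j$ be the least noise norm among the first $n2^j$ replies, and define $S$ as in the lemma.

The half-normal law has increasing hazard rate, so $\mathbb P(\|\zeta\|>x)\le\exp(-x\sqrt{2/\pi}/\sigma)$. The minimum of $i$ independent noise norms therefore has second moment at most $\pi\sigma^2/i^2$. Conditionally on everything before the batch,
$$
\mathbb ES\le\frac{3\pi\sigma^2}{n^2}\sum_{j\ge0}(3/4)^j\le\bar S. \tag{7}
$$

From now on we normalize $\inf h=0$.

### B.2 Algorithm 1

For use in Theorem 2, we allow a slack $\eta\ge0$ in the smoothness inequality, as in Devolder, Glineur and Nesterov (2014):
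$$
h(y)\le h(\theta)+\langle\nabla h(\theta),y-\theta\rangle+\frac L2\|y-\theta\|^2+\eta. \tag{8}
$$
Valleys in $\mathcal V_d(L,\Delta)$ satisfy (8) with $\eta=0$.

**Lemma B.2.** *Assume (8) and $h(0)\le\Delta$. In Algorithm 1, the energy $\mathcal E_k=2Lh(y_k)+k^2\|v_k-v^*\|^2$ satisfies*
$$
\mathbb E\mathcal E_k\le2A^2+k(\bar S+2L\eta).
$$

***Proof:*** Fix a stage $k$. Put $p=p_{k-1}$ and $z=p+\nabla f(\theta_k)$, and let a bar denote projection onto $(v^*)^\perp$. By induction, $w$, $z$ and $p_k$ all lie in $kv^*+(v^*)^\perp$. In particular, $\mathcal E_k=2Lh(y_k)+\|\bar p_k\|^2$. This formula also defines $\mathcal E_0\le2A^2$.

Convexity gives $h(\theta_k)\le h(y_{k-1})+\langle\nabla h(\theta_k),\theta_k-y_{k-1}\rangle$. Since $h$ is constant along $v^*$, (8) remains true with $y-\theta$ projected in its quadratic term. Apply it at $y=y_k$ and $\theta=\theta_k$, and add the two inequalities. Using $\nabla h(\theta_k)=\bar z-\bar p$, we get
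$$
\begin{aligned}
2L\big(h(y_k)-h(y_{k-1})\big)&\le-2\langle\bar z-\bar p,\bar w\rangle+\|\bar w-\bar p\|^2+2L\eta\\
&=\|\bar w-\bar z\|^2-\|\bar z\|^2+\|\bar p\|^2+2L\eta.
\end{aligned}
$$
The components of $w$, $z$ and $p_k$ along $v^*$ agree, so
$$
\mathcal E_k-\mathcal E_{k-1}\le\|p_k\|^2+\|w-z\|^2-\|z\|^2+2L\eta.
$$

Apply Lemma B.1 with $m=1$ and $X_j=p+\operatorname{aff}\{g_i:i\le n2^j\}$. Here $w_0=w$ and $w_J=p_k$. Since $2\langle w-z,w\rangle=\|w\|^2+\|w-z\|^2-\|z\|^2$, the lemma gives
$$
\mathbb E_J\|p_k\|^2+\|w-z\|^2-\|z\|^2\le S.
$$
Take expectations, use (7), and sum over the stages. ∎

### B.3 Algorithm 2

Call a batch *quiet* if its first $n$ replies leave the affine hull unchanged. Each stage has exactly one quiet batch. All replies lie in one hyperplane, so the whole run has at most $d-1$ other batches.

**Lemma B.3.** *If $h(0)\le\Delta$, Algorithm 2 satisfies*
$$
k^2\,\mathbb E\|v_k-v^*\|^2\le(d+2k)\bar S.
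$$
*Moreover, its estimate $v$ at the first quiet batch is available within $(d+1)n$ calls and satisfies $\mathbb E\|v-v^*\|^2\le(d+1)\bar S$.*

***Proof:*** Consider the quiet batch of stage $k$, taken at $\theta=-\Lambda_kv$. Write $Y=\|v-v^*\|^2$ and $Y_k=\|v_k-v^*\|^2$, with $v_0$ the first reply. By (1), $Y\le Y_{k-1}$.

Convexity gives $\Lambda_k\langle\nabla h(\theta),v\rangle\le h(0)-h(\theta)\le\Delta$. Therefore
$$
\langle v-\nabla f(\theta),v\rangle=Y-\langle\nabla h(\theta),v\rangle\ge Y-\frac{\bar S}{2k}. \tag{9}
$$
Let $X_j$ be the affine hull of the earlier replies and the first $n2^j$ replies of this batch. The batch is quiet, so $w_0=v$. Lemma B.1 with $m=k$ and $z=\nabla f(\theta)$, together with (1) and (9), gives
$$
k^2\,\mathbb E_JY_k\le(k^2-2k)Y+\bar S+S\le(k-1)^2Y_{k-1}+\bar S+S.
$$
The first $k$ quiet batches are among the first $d-1+k$ batches of the run. By (7), their values of $S$ have expected sum at most $(d-1+k)\bar S$. Summing over the stages proves the first claim.

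For the second claim, let $g=\nabla f(\theta)+\zeta$ be the least noisy of the first $n$ replies in the first quiet batch. It lies in the previous hull, so $\langle v-g,v\rangle=0$. Then (9) gives
$$
Y-\bar S/2\le\langle\zeta,v-v^*\rangle\le r_0\sqrt Y\le(r_0^2+Y)/2.
$$
Thus $Y\le\bar S+S$. This batch is among the first $d$, so (7) finishes the proof. ∎

### B.4 A fixed budget

Both algorithms use a random number of calls. The next lemma enforces the budget $T$.

**Lemma B.4.** *Consider a staged algorithm whose estimates are affine combinations of its replies. Let $N\ge1$, $\varepsilon>0$ and $nN\le2T$. Assume that:*

- *$\mathbb E\|v_k-v^*\|^2\le(\varepsilon N/k)^2$ for $1\le k\le2N$;*
- *the first $k$ stages use at most $T/6+\sum_{i\le k}n2^{J_i}$ calls, where the $J_i$ are levels;*
- *some estimate that is surely available within $T/3$ calls has expected error at most $\varepsilon N$.*

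*Then an algorithm with at most $T$ calls has expected error at most $C\varepsilon$.*

***Proof:*** Run three independent copies, stopping each after $\lfloor T/3\rfloor$ calls. Apply $\operatorname{hv}$ to the replies of each copy, and output the shortest of the three results. If their errors are $Z_1,Z_2,Z_3$, then by (1) the output has error $\min_iZ_i$.

For $x\ge1$, take $k=\lceil Nx^{-2/3}\rceil\le2N$. If $Z_1>x\varepsilon$, then either stage $k$ was not completed or its error exceeds $x\varepsilon$. Markov's inequality, applied to the unstopped run, gives
$$
\mathbb P(Z_1>x\varepsilon)\le\frac{12nk}T+\frac{N^2}{k^2x^2}\le25x^{-2/3}+\frac{24}N.
$$
By independence,
$$
\mathbb P(\min_iZ_i>x\varepsilon)\le Cx^{-4/3}+CN^{-2}\,\mathbb P(Z_3>x\varepsilon).
$$
Integrate over $x\ge1$ and use $\mathbb EZ_3\le\varepsilon N$. ∎

### B.5 Proof of the upper bound in Theorem 1

The hypothesis on $T$ says that $\kappa\le T$. We first prove the bound $C\sigma(1+\sqrt\kappa)/T$, allowing any slack $\eta\le\Delta/\max(1,\kappa)$ in (8). Taking $\theta=0$ and $y=-\nabla h(0)/L$ in (8) shows that $\|\nabla h(0)\|\le2A$.

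If $\kappa<12$, make all calls at the origin and output the shortest reply. By (1), its expected error is at most $2A+\sqrt\pi\sigma/T$. This is at most $C\sigma/T$, because $A=\kappa^{3/2}\sigma/T$.

If $\kappa\ge12$, use Algorithm 1 with $n=\lceil T/\kappa\rceil$. Then $n\le2T/\kappa\le T/6$ and $\bar S\le38A^2/\kappa$. Lemma B.2 gives
$$
k^2\,\mathbb E\|v_k-v^*\|^2\le82A^2\qquad(k\le2\kappa).
$$
The shortest of the first $n$ replies has expected error at most $2A+\sqrt{\bar S}\le10A$. So Lemma B.4 applies with $N=\kappa$ and $\varepsilon=10A/\kappa=10\sigma\sqrt\kappa/T$.

It remains to prove the bound $C\sigma\sqrt d/T$. If $T<6d$, it follows from the first bound because $\kappa\le T$. Otherwise use Algorithm 2 with $n=\lfloor T/(6d)\rfloor\ge T/(12d)$. The first reply and the non-quiet batches cost at most $dn\le T/6$ calls, and $(d+1)n\le T/3$. By Lemma B.3, Lemma B.4 applies with $N=d$ and
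$$
\varepsilon=\sqrt{5\bar S/d}\le C\sigma\sqrt d/T.
$$
Using the algorithm with the smaller bound completes the proof. ∎

## C Less smooth walls and descent along the valley

### C.1 Proof of Theorem 2

Put
$$
\kappa=T^{(1+\nu)/(1+2\nu)},\qquad L=\kappa^{(1-\nu)/(1+\nu)}.
$$
Then $1\le\kappa\le T$ and $\kappa=(T\sqrt L)^{2/3}$, in agreement with our notation. The claimed rate equals $\sqrt\kappa/T$.

For the lower bound, use the valley of Section A.3 with this $L$. It has $K=\lfloor\kappa\rfloor$ and $\sqrt2a\le\kappa/T=\sqrt{L/\kappa}$. Its gradients at points a distance $r$ apart differ by at most
$$
\min\{Lr,\sqrt{L/\kappa}\}\le(Lr)^\nu(L/\kappa)^{(1-\nu)/2}=r^\nu.
$$
So it belongs to the Hölder class, and the bound of Section A.3 applies.

For the upper bound, integrate the Hölder condition along a segment. With $r=\|y-\theta\|$, this gives
$$
h(y)-h(\theta)-\langle\nabla h(\theta),y-\theta\rangle\le\frac{r^{1+\nu}}{1+\nu}\le\frac L2r^2+\frac1\kappa.
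$$
The last step bounds a concave function of $r^2$ by its tangent at $r=\kappa^{-1/(1+\nu)}$. Thus (8) holds with $\eta=1/\kappa$, and the first bound of Section B.5 applies. ∎

### C.2 Proof of Theorem 3

For the lower bound, use (3) with $M=\lfloor A/\mu\rfloor\ge2$ and $a=A/\sqrt M$. Then (4) applies, $K+2\le d$, and $\|v^*\|=A/M\ge\mu$.

Suppose that $\omega_i\langle\hat\theta,e_i\rangle\ge0$ for some $i\ge1$. Putting all the weight in (3) on $i$ gives
$$
f(\hat\theta)\ge-\Delta-\delta/2>f(0)-2\Delta.
$$
Success therefore requires $W=0$ for $\hat v=-\hat\theta$. An algorithm that succeeds with probability at least $3/4$ on every instance has $\mathbb EW\le K/4$. By (6),
$$
T\ge\frac K{8\rho}=\frac K8\max\Big\{1,\frac{\sigma\sqrt M}{3\sqrt2A}\Big\}\asymp\frac A\mu+\frac{\sigma\sqrt A}{\mu^{3/2}}.
$$

For the upper bound, run Algorithm 1 for $k=\lceil20A/\mu\rceil$ stages with $n=\lceil\sigma\sqrt k/A\rceil$, and output $y_k$. Lemma B.2 gives $\mathbb E\mathcal E_k\le40A^2$, and the expected number of calls is $2nk$. By Markov's inequality, with probability at least $3/4$ we have both $\mathcal E_k\le320A^2$ and at most $16nk$ calls.

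In stage $i$, the vector $w$ has component $iv^*$ along $v^*$. Hence $\langle v^*,y_k\rangle\le-k^2\mu^2/(2L)$. On the event above,
$$
f(y_k)-f(0)\le\frac{\mathcal E_k-k^2\mu^2}{2L}\le-40\Delta.
$$
We may therefore stop the algorithm after $16nk\le C(A/\mu+\sigma\sqrt A/\mu^{3/2})$ calls. ∎
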